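# Non-Vanishing Threshold of Birth-Death Information Diffusion over Random Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epidemics survive on random scale-free networks at arbitrarily small infection rates. The pair approximation for the evolutionary game model of information diffusion implies the same for information, since its threshold tends to zero when the second moment of the degrees diverges. In this paper, we analyze the stochastic process itself, under the birth-death update rule and any fixed positive selection intensity, and show that the threshold does not vanish. On Barabási-Albert networks with at least two links per new user, information whose gain-to-cost ratio is below a positive constant dies out in logarithmic time, provided a positive fraction of users initially do not forward it. The same holds on configuration networks with minimum degree at least three and power-law exponent larger than two. When the minimum degree is large, we locate the threshold between fast extinction and exponentially long survival from a positive fraction of forwarders. It is asymptotically the average of $2/(k_i+k_j)$ over the links, where $k_i$ and $k_j$ are the degrees of the endpoints. For Barabási-Albert networks with large average degree $\overline k$, this is asymptotically $\frac83(1-\ln2)/\overline k$.

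## I. Introduction

Most information in a social network interests only a minority of its users. Whether such information stays in circulation depends both on the users' incentives and on the network, which typically contains hubs of very large degree. For viruses, the hubs are decisive: the epidemic threshold of a random scale-free network vanishes as the network grows [2]–[4].

Jiang, Chen and Liu [1] modeled information diffusion as a graphical evolutionary game. Two neighbors each receive $u_{ff}$, $u_{fn}$ or $u_{nn}$ when both, one or neither of them forwards the information. Information of limited interest corresponds to $u_{fn}>u_{ff}$ and $u_{fn}>u_{nn}$. In this case,

$$a=1-u_{ff}/u_{fn},\qquad b=1-u_{nn}/u_{fn}$$

measure the cost of repeating a neighbor and the gain from informing one. For the birth-death (BD) update rule, Theorem 2 of [1] gives the stable fraction of forwarders as

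$$p_f^*=\frac{(\kappa-1)b-a}{(\kappa-2)(a+b)},\qquad \kappa=\overline{k^2}/\overline k. \tag{1}$$

For $\kappa>2$, this is positive exactly when $b/a>1/(\kappa-1)$. On a Barabási-Albert network with $N$ users, $\kappa$ grows like $\log N$. Thus (1) has a consequence that [1] does not discuss: any information with $b>0$ should persist on a large enough network. Does the diffusion threshold really vanish, and if not, what determines it?

Earlier analyses of such games are of two kinds. The first kind uses approximations. The pair approximation of [5] was extended to non-uniform degrees by Morita [6], who introduced $\kappa$ in this setting for averaged payoffs. Both [6] and [1] noticed deviations in simulations on Barabási-Albert networks. Assaf, Mobilia and Sabsovich [7], [8] used diffusion approximations and simulations to estimate the lifetime of the mixed state on scale-free networks.

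The second kind is rigorous and perturbs the voter model. It includes results on lattices [9], diffusion limits on large finite graphs [10], and first-order fixation probabilities on arbitrary graphs [11]. These works assume weak selection and do not give a threshold at fixed selection intensity when the degrees are unbounded. We know of no earlier proof that the threshold is positive in that setting.

We show that the relevant quantity is

$$H=\frac1{|E|}\sum_{\{i,j\}\in E}\frac{2}{k_i+k_j}, \tag{2}$$

where $E$ is the set of links. The sum is known in graph theory as the harmonic index [12]. Note that $\kappa$ is the *arithmetic* mean of $(k_i+k_j)/2$ over the links, whereas $1/H$ is its *harmonic* mean. For the BD rule at any fixed positive selection intensity, our contributions are the following.

1. We consider networks with a spectral gap, minimum degree at least $d$, and a bounded moment of $k_i/d$ of some order above one. If $b/a\le H/(1+K/\sqrt d)$, where $K$ does not depend on $N$ or $d$, the information dies out in time $O(\log N)$ from any state with a positive fraction of non-forwarders.
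2. Suppose also that $d$ is large, that small sets of users contain few links, and that loops and multiple links are rare. If $b/a\ge(1+\varepsilon)H$, the information survives for a time exponential in $N$ from any $N/d$ forwarders.
3. We verify these conditions for Barabási-Albert and configuration networks. Table I shows the resulting thresholds.

**Table I. Threshold for $b/a$. The last column is asymptotic: first $N\to\infty$, then the minimum degree tends to infinity.**

| Random network | Implied by (1) | Proved here |
|---|---|---|
| Uniform degree $k$ | $1/(k-1)$ | $1/k$ |
| Barabási-Albert | about $4/(\overline k\log N)\to0$ | $\frac83(1-\ln2)/\overline k\approx0.818/\overline k$ |
| Power law, exponent in $(2,3]$ | tends to $0$ | $H_\lambda>0$, given in (22) |

Section II defines the process. Sections III and IV treat extinction and survival. Section V applies the results to random networks, and Section VI concludes.

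## II. Graphical Evolutionary Game Formulation

### A. Diffusion under the BD Update Rule

The network has $N$ users, symmetric adjacency matrix $A$ and degrees $k_i=\sum_jA_{ij}\ge d\ge1$. Multiple links are allowed, and a loop adds 2 to $A_{ii}$. Let $P_{ij}=A_{ij}/k_i$. The state is the set $S$ of forwarders, with indicator vector $\xi$. User $i$ has a fraction $p_i=(P\xi)_i$ and a number $n_i=k_ip_i$ of forwarding neighbors.

As in [1], the payoffs lie in $(0,1)$, and a user's fitness is $1-\alpha$ plus $\alpha$ times the sum of her payoffs. We fix $\alpha\in(0,1]$ and $a,b\in(0,1)$. In one BD step, a user chosen proportionally to fitness passes her strategy along a uniformly chosen one of her $k_i$ link ends.

We run these steps in continuous time, letting each user act at a rate equal to her fitness divided by $\alpha u_{fn}$. Then $i$ passes her strategy to $j$ at rate $A_{ij}r_i$, where

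$$r_i=w_i-a\xi_ip_i-b(1-\xi_i)(1-p_i),\qquad w_i=1+\frac\beta{k_i},\qquad \beta=\frac{1-\alpha}{\alpha u_{fn}}. \tag{3}$$

We have $1\le w_i\le W:=1+\beta/d$. One unit of time corresponds to $\Theta(N)$ BD steps. Exchanging the two strategies exchanges $a$ and $b$.

We let $N\to\infty$ with all other parameters fixed, and "w.h.p." means with probability tending to one. The information *dies out quickly* if w.h.p. $S$ is empty by time $O(\log N)$. It *survives* if, for some $c>0$, w.h.p. $S$ is nonempty until time $e^{cN}$.

### B. Network Assumptions

Let $V=\sum_ik_i$. For a set $T$ of users, put

$$\mathrm{vol}(T)=\sum_{i\in T}k_i,\qquad \rho(T)=\frac{\mathrm{vol}(T)}V,\qquad I(T)=\sum_{i,j\in T}A_{ij},\qquad \partial T=\mathrm{vol}(T)-I(T).$$

We abbreviate $\rho=\rho(S)$ and $I=I(S)$. For functions on the users, let $\langle f,g\rangle=V^{-1}\sum_ik_if_ig_i$, with norm $\|f\|$ and mean $\bar f=\langle f,1\rangle$. The matrix $P$ is self-adjoint for this inner product. Our assumptions involve positive constants that do not depend on $N$.

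- **(A1) Degrees.** All $k_i\ge d$, and $N^{-1}\sum_i(k_i/d)^{1+\theta}\le D$.
- **(A2) Spectral gap.** For some $\gamma\le1$ and all $f$, we have $\frac1{2V}\sum_{i,j}A_{ij}(f_i-f_j)^2\ge\gamma\|f-\bar f\|^2$.
- **(A3) Sparse small sets.** $I(T)\le\delta\,\mathrm{vol}(T)$ whenever $\rho(T)\le x$. Moreover, only $o(N)$ users are incident with loops or multiple links.

Assumption (A1) allows $\overline{k^2}$ to diverge, and (A3) is needed only for survival. By (A1) and Hölder's inequality,

$$dN\le V\le DdN,\qquad \frac{|T|}{DN}\le\rho(T)\le D\Big(\frac{|T|}N\Big)^{\theta/(1+\theta)}. \tag{4}$$

Define the local version of $H$ by

$$\eta_i=\frac1{k_i}\sum_j\frac{2A_{ij}}{k_i+k_j}.$$

Then $\bar\eta=H$, $0\le\eta_i\le1/d$ and $k_i\eta_i\le2$. Users of degree above $(4D)^{1/\theta}d$ have total volume at most $V/4$, so at least half of the links avoid them. Hence

$$h_0/d\le H\le1/d,\qquad h_0=\tfrac12(4D)^{-1/\theta}. \tag{5}$$

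### C. Evolution Dynamics of the Forwarders

Let $L$ be the generator, so that $Lf$ is the expected rate of change of a function $f$ of the state. By (3),

$$L\xi_j=\sum_iA_{ij}w_i(\xi_i-\xi_j)-a(1-\xi_j)\sum_iA_{ij}\xi_ip_i+b\xi_j\sum_iA_{ij}(1-\xi_i)(1-p_i). \tag{6}$$

In particular,

$$L\xi_j\le\sum_iA_{ij}w_i(\xi_i-\xi_j)+bk_j\xi_j\le Wn_j-(1-b)k_j\xi_j. \tag{7}$$

As is usual for voter-type models [13], we use the weighted count $M=\sum_{i\in S}w_i$, for which the first sum in (6) cancels. This gives

$$bG-aWF\le LM\le bWG-aF, \tag{8}$$

where

$$F=\sum_{i\in S}k_ip_i(1-p_i)\le I,\qquad G=\sum_{i\notin S}k_ip_i(1-p_i)\le\partial S.$$

The sign of $LM$ depends on how the forwarders are arranged. We will remove this dependence by adding correction terms to $M$, in the manner of the perturbed test function method [14]. The following standard estimate turns a positive drift into a long lifetime.

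**Lemma 1:** Let $Z$ and $\Phi$ be functions of the state that change by at most $J$ in one update. Suppose that $Z/2\le\Phi\le Z$ and $L\Phi\ge cN$ whenever $zN\le Z\le6zN$, where $J,c,z>0$ do not depend on $N$. If initially $Z\ge6zN$, then w.h.p. $Z\ge2zN$ until time $e^{c'N}$, for some $c'>0$.

*Proof:* The total update rate is at most $WDdN$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, a small constant $s>0$ satisfies

$$Le^{-s\Phi}\le e^{-s\Phi}\big(-scN+s^2J^2WDdN\big)\le0 \tag{9}$$

in the stated range. Whenever $Z$ drops below $6zN$, we have $\Phi\ge3zN-J$. When $Z$ first drops below $2zN$, we have $\Phi\le2zN$. By optional stopping, the probability that the latter happens before $Z$ returns to at least $6zN$ is at most $e^{-s(zN-J)}$. The expected number of attempts by time $t$ is at most $WDdNt$, so we may take $c'=sz/2$. ∎

## III. Information Diffusion below the Threshold

In this section we assume only (A1) and (A2). We first show that forwarders cannot avoid creating costly links between forwarders. We then show that they cannot stay in the parts of the network where this cost is low.

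### A. Evolution Dynamics of Adjacent Forwarders

**Lemma 2:** In every state, $F\ge\gamma(1-\rho)I/4$. If $\rho\ge5/6$, then also $F\ge\gamma\,\mathrm{vol}(S^c)/4$.

*Proof:* Let $S'=\{i\in S:p_i>1/2\}$. A user $i\in S'$ has at most $2k_ip_i(1-p_i)$ links to $S^c$. A user $i\in S\setminus S'$ has $n_i\le2k_ip_i(1-p_i)$. Therefore $\partial S'\le2F$ and $I\le2F+\mathrm{vol}(S')$. Applying (A2) to the indicator of $S'$ gives

$$\gamma(1-\rho)\,\mathrm{vol}(S')\le\partial S'\le2F,$$

and the first claim follows.

Next, $\mathrm{vol}(S\setminus S')\le2\partial S\le2\,\mathrm{vol}(S^c)$. If $\rho\ge5/6$, this implies $\mathrm{vol}(S')\ge V/2$, and the same display gives the second claim. ∎

Let $R=\lceil\sqrt d\rceil$, and give each link $\{i,j\}$ the value $g_{ij}=1/(k_i+k_j)$. For $i\in S$, consider the $n_i$ link ends at $i$ that lead to forwarders. Select the $\min(n_i,R)$ of them with the largest values, and let $\Psi_i$ be the sum of these values. Put $\Psi_i=0$ for $i\notin S$, and $\Psi=\sum_i\Psi_i$. Then $0\le\Psi\le|S|$.

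**Lemma 3:** In every state,

$$L\Psi\ge\sum_{i\in S}k_i\eta_i-WF-\frac{4W}{\sqrt d}\,I. \tag{10}$$

*Proof:* Adding a forwarder never decreases any $\Psi_i$. Suppose $i\in S$ has $n_i<R$. She converts $j\notin S$ at rate at least $A_{ij}(1-p_i)$, and this raises both $\Psi_i$ and $\Psi_j$ by at least $g_{ij}$. Since $2g_{ij}\le1/d$, her conversions contribute at least

$$(1-p_i)\sum_{j\notin S}2A_{ij}g_{ij}\ge k_i\eta_i-\frac{2n_i}d$$

to $L\Psi$. If $n_i\ge R$, her contribution is nonnegative, while $k_i\eta_i\le2\le2n_i/\sqrt d$. Hence the upward jumps contribute at least $\sum_{i\in S}k_i\eta_i-2I/\sqrt d$.

A forwarder $j$ stops forwarding at rate at most $Wk_j$. When she does, $\Psi_i$ loses at most the values of its selected links that contain $j$. A selected link $\{i,j\}$ therefore causes loss at rate at most $g_{ij}W(k_i+k_j)=W$. The total rate of loss is at most $W\sum_{i\in S}\min(n_i,R)$. Finally,

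$$\min(n_i,R)\le n_i(1-p_i)+Rp_i\le n_i(1-p_i)+2n_i/\sqrt d.$$

Summing over $i\in S$ gives (10). ∎

### B. Extinction of the Information

**Theorem 1:** Assume (A1) and (A2). There is a constant $K$, depending only on $\theta,D,\gamma,\beta$, with the following property. If

$$\frac ba\le\frac{H}{1+K/\sqrt d} \tag{11}$$

for all large $N$, and at least a fixed positive fraction of the users initially do not forward, then the information dies out quickly.

*Proof:* The constants $K_1,K_2,K_3$ below depend only on $\theta,D,\gamma,\beta$. By (5) and (11), $b/a\le1/K$. We take $K\ge8(1+\beta)/\gamma$, so that $8Wb\le a\gamma$.

*Step 1: The non-forwarders persist.* By (4), choose $\sigma>0$, depending only on $\theta$ and $D$, such that $|T|\le6\sigma N$ implies $\rho(T)\le1/6$. Let $Z=\sum_{i\notin S}w_i$. When $Z\le6\sigma N$, Lemma 2, (8) and $G\le\mathrm{vol}(S^c)$ give

$$LZ\ge\Big(\frac{a\gamma}4-bW\Big)\mathrm{vol}(S^c)\ge\frac{a\gamma}{8W}Z.$$

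Initially $Z\ge z_0N$ for a constant $z_0>0$. If $Z<6\sigma N$, the time to leave $(z_0N/2,6\sigma N)$ has bounded mean by Dynkin's formula. An exit at the lower end is exponentially unlikely, as in (9). So w.h.p. $Z\ge6\sigma N$ at some time before $\log N$, and we restart the clock at the first such time. By Lemma 1 with $\Phi=Z$, w.h.p. $Z\ge2\sigma N$ for an exponentially long time afterwards.

Let $\tau$ be the first time that $S=\emptyset$ or $Z<2\sigma N$. It suffices to prove that w.h.p. $\tau=O(\log N)$.

*Step 2: A linear drift bound.* Before $\tau$, (4) gives $1-\rho\ge2\sigma/(WD)$. Lemmas 2 and 3 then give $L\Psi\ge\sum_{i\in S}k_i\eta_i-\Lambda F$, where

$$\Lambda=W+\frac{8W^2D}{\gamma\sigma\sqrt d}\le1+\frac{K_1}{\sqrt d}.$$

Put $\Phi=M-(a/\Lambda)\Psi$. Then $0\le\Phi\le W|S|$ in every state. Before $\tau$, (8) gives

$$L\Phi\le\sum_{i\in S}k_i\Big(bW-\frac a\Lambda\eta_i\Big). \tag{12}$$

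*Step 3: The forwarding time is evenly spread.* Let $\nu=b\sqrt d$, fix $t_0<\infty$, and define

$$u_i=\mathbb E\int_0^{t_0\wedge\tau}e^{\nu t}\xi_i(t)\,dt.$$

We claim that $\bar u<1/\nu$. Suppose instead that $\nu\bar u\ge1$. For any nonnegative function $f$ of the state, Dynkin's formula gives

$$0\le f(\xi(0))+\mathbb E\int_0^{t_0\wedge\tau}e^{\nu t}(\nu f+Lf)\,dt. \tag{13}$$

Take $f=\xi_j$, and use (7) and $\nu\le bk_j$. We obtain

$$\sum_iA_{ij}w_i(u_j-u_i)\le1+(\nu+bk_j)u_j\le bk_j(\bar u+2u_j).$$

Multiply by $w_ju_j$ and sum over $j$. The left side becomes $\frac12\sum_{i,j}A_{ij}w_iw_j(u_i-u_j)^2$, so (A2) yields

$$\gamma\|u-\bar u\|^2\le3Wb\|u\|^2=3Wb\big(\|u-\bar u\|^2+\bar u^2\big).$$

Since $6Wb\le\gamma$, it follows that $\|u-\bar u\|^2\le6Wb\,\bar u^2/\gamma$. Also $\|\eta\|^2\le H/d$. By the Cauchy-Schwarz inequality,

$$\langle\eta,u\rangle\ge\bar u\Big(H-\sqrt{\frac{6WbH}{\gamma d}}\Big). \tag{14}$$

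*Step 4: The cost exceeds the gain.* Take $f=\Phi$ in (13). We use (12) together with $\sum_iu_i\le V\bar u/d$ and $\Phi(\xi(0))\le WN\le WV\nu\bar u/d$. This gives

$$\frac a\Lambda\langle\eta,u\rangle\le Wb\Big(1+\frac2{\sqrt d}\Big)\bar u. \tag{15}$$

Let $y=aH/b$. Combining (14) and (15), and using $a<1$, we find

$$y\le\Lambda W\Big(1+\frac2{\sqrt d}\Big)+\sqrt{\frac{6Wy}{\gamma d}}\le1+\frac{K_2}{\sqrt d}+\frac y{2\sqrt d}.$$

Hence $y\le1+K_3/\sqrt d$. This contradicts (11) once $K>K_3$, and the claim is proved.

Since $S$ is nonempty before $\tau$,

$$\mathbb Ee^{\nu(t_0\wedge\tau)}\le1+\nu\sum_iu_i\le1+DN.$$

Let $t_0\to\infty$. By Markov's inequality, w.h.p. $\tau\le(2/\nu)\ln N$. ∎

The threshold has a simple interpretation. An isolated forwarder gains about $b$ per link per unit time. Along each link $\{i,j\}$ she also creates a forwarding neighbor at rate about 1. The pair lasts for a time of about $1/(k_i+k_j)$, during which both users pay $a$. Gain and cost thus balance when $b$ equals the average of $2a/(k_i+k_j)$. Links at hubs are nearly free, but under (A1) they are too few to bring this average to zero.

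## IV. Information Diffusion above the Threshold

We now assume (A1)–(A3) and put $\mu=\sqrt{8\delta}$, with $\delta$ small enough that $\mu\le1/12$. We show that, when forwarders are rare, the pairs counted in Section III account for almost all of the cost.

### A. Random Walks from Small Sets

The next lemma uses the truncation argument known from spectral profile bounds [15].

**Lemma 4:** If $f\ge0$ is supported on $T$, then for all $t\ge1$,

$$\|P^tf\|\le\Big(\mu^t+6\sqrt{\frac{\rho(T)}{x\mu}}\Big)\|f\|.$$

*Proof:* First let $g\ge0$ be supported on a set of volume at most $xV$. Integrating (A3) over the level sets of $g^2$ gives $\sum_{i,j}A_{ij}\min(g_i,g_j)^2\le\delta V\|g\|^2$. Also $\sum_{i,j}A_{ij}\max(g_i,g_j)^2\le2V\|g\|^2$. By Cauchy-Schwarz, $\langle g,Pg\rangle\le\frac\mu2\|g\|^2$.

For any $h\ge0$, Markov's inequality shows that this applies to $g=(h-\bar h/x)_+$. Therefore

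$$\langle h,Ph\rangle=\langle g,Pg\rangle+\langle h-g,P(h+g)\rangle\le\frac\mu2\|h\|^2+\frac2x\bar h^2.$$

Take $h=f+Pf/\mu$. The left side is at least $2\|Pf\|^2/\mu$. The right side is at most $\mu\|f\|^2+\|Pf\|^2/\mu+8\bar f^2/(x\mu^2)$. Thus every $f\ge0$ satisfies

$$\|Pf\|\le\mu\|f\|+\sqrt{8/(x\mu)}\,\bar f.$$

Iterate this bound, noting that $P$ preserves means and that $\bar f\le\sqrt{\rho(T)}\,\|f\|$. ∎

### B. Evolution Dynamics at Low Density

Let $z=\exp(-d^{1/4})$ and $\ell=\lceil\ln d\rceil$. We consider the states with

$$zN\le M\le6zN. \tag{16}$$

In this subsection, $d$ is large in terms of $\theta,D,\gamma,\beta,\delta,x$, and then $N$ is large. In particular $W\le4/3$.

By (4), the states in (16) have $z/(WD)\le\rho\le D(6z)^{\theta/(1+\theta)}$. The upper bound decays faster than any power of $d$. Lemma 4 therefore gives

$$\|P^tf\|\le2\mu^t\|f\|,\qquad1\le t\le\ell+1, \tag{17}$$

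for every $f\ge0$ supported on $S$. The same bound holds for $f\ge0$ supported on the neighbors of a single user, because (A1) implies $\max_ik_i=o(N)$. Taking $f=\xi$, we get

$$I\le2\mu\,\mathrm{vol}(S),\qquad G\ge\mathrm{vol}(S)-I-V\|P\xi\|^2\ge(1-3\mu)\,\mathrm{vol}(S). \tag{18}$$

**Lemma 5:** Let $b\le1/3$. There is a function $\Theta\ge0$ of the state, with jumps bounded independently of $N$, such that every state in (16) satisfies $\Theta\le\frac38|S|$ and

$$L\Theta\le-I+\Big(H+\frac{51\mu}d+\frac{3\omega}{\sqrt d}\Big)\mathrm{vol}(S)+o(N),\qquad\omega=b+\frac\beta d. \tag{19}$$

The $o(N)$ term is uniform over these states.

*Proof:* We take $\Theta=X+Y$. The quadratic term $X$ replaces $I$ by $\sum_{i\in S}k_i\eta_i$, and the linear term $Y$ replaces $\eta_i$ by $H$.

*Step 1: The quadratic term.* For a matrix $B$, write $\widehat B_{ij}=B_{ij}/(k_i+k_j)$. Let $B_0$ be the off-diagonal part of $A$. Recursively, let $B_{t+1}$ and $C_{t+1}$ be the off-diagonal and diagonal parts of $A\widehat B_t+\widehat B_tA$. All these matrices are symmetric and nonnegative. Entrywise, $A\widehat B_t+\widehat B_tA\le P^{\mathsf T}B_t+B_tP$. Induction gives

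$$(B_t)_{ij},\ (C_t)_{ij}\le2^tk_i(P^{t+1})_{ij}. \tag{20}$$

Put $q=W/(1-b)\le2$ and

$$X=\frac1{1-b}\sum_{t=0}^{\ell-1}q^t\,\xi^{\mathsf T}\widehat B_t\xi.$$

By (20), the row sums of $\widehat B_t$ are at most $2^t$, so $X$ has bounded jumps. Take $f_i=\xi_i/\sqrt{k_i}$. From $k_i+k_j\ge2\sqrt{k_ik_j}$, (20) and (17),

$$\xi^{\mathsf T}\widehat B_t\xi\le2^{t-1}V\langle f,P^{t+1}f\rangle\le2^t\mu^{t+1}|S|.$$

Hence $X\le\frac94\mu|S|\le\frac3{16}|S|$.

Only one user changes at a time, so $L(\xi_i\xi_j)=\xi_iL\xi_j+\xi_jL\xi_i$ for $i\ne j$. By (7),

$$\frac1{1-b}L(\xi^{\mathsf T}\widehat B_t\xi)\le-\xi^{\mathsf T}B_t\xi+q\,\xi^{\mathsf T}(B_{t+1}+C_{t+1})\xi.$$

The sum over $t$ telescopes to

$$LX\le-\xi^{\mathsf T}B_0\xi+\sum_{t=1}^{\ell}q^t\sum_{i\in S}(C_t)_{ii}+q^\ell\xi^{\mathsf T}B_\ell\xi. \tag{21}$$

*Step 2: Estimating (21).* By (A3) and (4), users incident with loops or multiple links have total volume $o(N)$. Thus $\xi^{\mathsf T}B_0\xi=I-o(N)$, and by (20) these users contribute $o(N)$ to the double sum.

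For any other user $i$, we have $(C_1)_{ii}=k_i\eta_i$ and $(P^2)_{ii}\le1/d$. Let $f=P\mathbf 1_{\{i\}}$. For $2\le t\le\ell$, (17) gives

$$(P^{t+1})_{ii}=\frac V{k_i}\langle f,P^{t-1}f\rangle\le2\mu^{t-1}(P^2)_{ii}\le\frac{2\mu^{t-1}}d.$$

It follows from (20) that $\sum_{t=2}^\ell q^t(C_t)_{ii}\le48\mu k_i/d$. The last term of (21) is at most $2\mu(4\mu)^\ell\,\mathrm{vol}(S)\le2\mu\,\mathrm{vol}(S)/d$. Since $q-1\le2\omega$, we conclude that

$$LX\le-I+\sum_{i\in S}k_i\eta_i+\frac{50\mu+2\omega}d\,\mathrm{vol}(S)+o(N).$$

*Step 3: The linear term.* Let $Q=(\mathrm{Id}+P)/2$ and $R=\lceil\sqrt d\rceil$. Define

$$\psi=\frac12\sum_{t=0}^{R-1}Q^t\eta,\qquad Y=\sum_{i\in S}\psi_i.$$

Then $0\le\psi_i\le1/\sqrt d\le3/16$, and $\psi-P\psi=\eta-Q^R\eta$. By (A2), $\|Q^R\eta-H\|\le e^{-\gamma\sqrt d/2}/d$. Since $\rho\ge z/(WD)$ and $d$ is large,

$$\langle\xi,Q^R\eta\rangle\le\rho H+\sqrt\rho\,e^{-\gamma\sqrt d/2}/d\le\rho\,(H+\mu/d).$$

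Using (7) once more,

$$LY\le\sum_{i\in S}k_i\big(W(P\psi)_i-(1-b)\psi_i\big)\le-\sum_{i\in S}k_i\eta_i+\Big(H+\frac\mu d+\frac\omega{\sqrt d}\Big)\mathrm{vol}(S).$$

Adding the bounds on $LX$ and $LY$ gives (19). ∎

### C. Survival of the Information

**Theorem 2:** Given $\varepsilon\in(0,1)$, $\theta$ and $D$, there is $\delta>0$ with the following property. For all $\gamma,\beta,x$ there is $d_0$ such that, if (A1)–(A3) hold with $d\ge d_0$, if

$$b/a\ge(1+\varepsilon)H$$

for all large $N$, and if at least $N/d$ users initially forward, then the information survives. Neither $\delta$ nor $d_0$ depends on $a$ or $b$.

*Proof:* We apply Lemma 1 with $Z=M$ in the range (16). For large $d$, initially $M\ge N/d\ge6zN$. In this range $\mathrm{vol}(S)\ge zN/W$.

If $b>1/3$, take $\Phi=M$. By (8) and (18),

$$LM\ge\big(b(1-3\mu)-2W\mu\big)\mathrm{vol}(S)\ge\Big(\frac14-\frac29\Big)\mathrm{vol}(S).$$

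If $b\le1/3$, take $\Phi=M-aW\Theta$, so that $M/2\le\Phi\le M$. Combine (8), (18) and (19) with $F\le I$, $H\ge h_0/d$ and $aH\le b/(1+\varepsilon)$. We obtain

$$L\Phi\ge b\,\mathrm{vol}(S)\left[1-3\mu-\frac{3W}{\sqrt d}-\frac W{1+\varepsilon}\Big(1+\frac{51\mu}{h_0}+\frac{3\beta}{h_0\sqrt d}\Big)\right]-o(N).$$

Choose $\mu$ small in terms of $\varepsilon$ and $h_0$, and then $d_0$ large. The bracket is then at least $\varepsilon/4$.

In both cases $L\Phi\ge cN$ for a constant $c>0$, and Lemma 1 completes the proof. ∎

Exchanging the strategies in Theorems 1 and 2 gives the full picture. Suppose the network assumptions of Theorem 2 hold, $d$ is large, and each strategy initially has at least $N/d$ users. Then w.h.p. the following holds.

- *Case 1:* If $b/a\le(1-\varepsilon)H$, nobody forwards after time $O(\log N)$.
- *Case 2:* If both $b/a$ and $a/b$ are at least $(1+\varepsilon)H$, both strategies persist for an exponentially long time.
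- *Case 3:* If $a/b\le(1-\varepsilon)H$, everybody forwards after time $O(\log N)$.

## V. Special Cases

We now verify the assumptions for two random networks, and probabilities include the choice of the network. It is enough that the assumptions hold w.h.p., with $o(N)$ understood in probability, since one can pass to subsequences along which they hold almost surely.

We say that the threshold is *within a factor $1\pm\varepsilon$ of $h$* if the information dies out quickly for $b/a\le(1-\varepsilon)h$ and survives for $b/a\ge(1+\varepsilon)h$, whenever each strategy initially has at least $N/d$ users.

### A. Barabási-Albert Scale-Free Network

We use the standard construction of [16]. Links $t=1,\dots,mN$ are added in order, and link $t$ starts at its *owner*, user $\lceil t/m\rceil$. Its other end is chosen proportionally to the current degrees. These include the starting end, and so sum to $2t-1$. We take $d=m$, and we have $\overline k=2m$.

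We use two known results.

- For every $m\ge2$, w.h.p. $\partial T\ge0.03\,m|T|$ for all $T$ with $|T|\le N/2$ [17, Corollary 1.5].
- With users marked by their arrival times, the network converges locally in probability to the Pólya point tree [18, Theorem 1.5, model (A)]. In this tree, the root and any one of its $m$ older neighbors have degrees
$$k=m+\mathrm{Poi}\big(\Gamma_m(U_1^{-1/2}-1)\big),\qquad k'=m+1+\mathrm{Poi}\big(\Gamma_{m+1}(U_1^{-1/2}U_2^{-1}-1)\big).$$
Here $U_1,U_2$ are uniform on $(0,1)$, $\Gamma_r$ has the Gamma$(r,1)$ law, and these four variables are independent.

**Lemma 6:** For every $m\ge2$, w.h.p. (A1) and (A2) hold with $\theta=1/2$, $D=16$ and $\gamma=10^{-4}$. For every $\delta\in(0,1)$ there is $x>0$ such that, for all sufficiently large $m$, w.h.p. (A3) holds.

*Proof:* *Degrees.* Let $k_v(t)$ be the degree of user $v$ after step $t$. Each step $t>vm$ multiplies $\mathbb E[k_v(k_v+1)]$ by $(2t+1)/(2t-1)$. Since $k_v(vm)\le2m$, the final degree satisfies $\mathbb Ek_v^2\le6m^2N/v$. Hence $N^{-1}\sum_v(k_v/m)^{7/4}$ has bounded mean. By truncation and local convergence, $N^{-1}\sum_v(k_v/m)^{3/2}$ converges in probability to a constant. This constant is at most $\int_0^1(6/y)^{3/4}dy<16$.

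*Spectral gap.* Every user owns $m$ links, so $\mathrm{vol}(T)\le2m|T|+\partial T$. By [17], $\partial T\ge\mathrm{vol}(T)/68$ whenever $|T|\le N/2$. The conductance is therefore at least $1/68$. By Cheeger's inequality, the gap is at least half the squared conductance, which exceeds $10^{-4}$.

*Small sets.* Local convergence to a tree shows that only $o(N)$ users meet loops or multiple links. Let $\zeta=\delta/4$, $j=\lceil\zeta m\rceil$ and $r=m-1$. We take $m$ large enough that $j\le r/2$ and $\zeta^2m\ge8$.

Call $v\in T$ *bad* if her final degree is at most $m/\zeta$ and at least $j$ of her own links end in $T$. Any other $v\in T$ owns at most $\zeta k_v$ links inside $T$. If $T$ has fewer than $\zeta|T|$ bad users, then

$$I(T)\le2\zeta\,\mathrm{vol}(T)+2\zeta m|T|\le\delta\,\mathrm{vol}(T).$$

The degree of user 1 tends to infinity, so w.h.p. she is never bad.

Fix $T$ with $|T|=s$ and a subset $T'\subseteq T\setminus\{1\}$ of size $\lceil\zeta s\rceil$. For each $v\in T'$, mark $j$ of her own links. Let $y=16(s/N)^{1/3}$, so that (A1) implies $\rho(T)\le y$. Let $\mathcal E$ be the event that $\rho(T)\le y$, all marked links end in $T$, and all users in $T'$ have final degree at most $m/\zeta$.

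To bound $\mathbb P(\mathcal E)$, put $\varphi(k)=1/\binom{k-1}r$ for $k\ge m$, so that $\varphi(k+1)/\varphi(k)=1-r/k$. Let $T_t=\{v\in T':vm<t\}$. Starting from $Z_0=1$, multiply $Z$ at step $t$ by

$$e^{r|T_t|/(2t)}\prod_{v\in T_t}\frac{\varphi(k_v(t))}{\varphi(k_v(t-1))}.$$

If link $t$ is marked and owned by $v$, multiply also by $v/(4yN)$, and by the indicator that the link ends in $T$ and the volume of $T$ after this step is at most $2ymN$.

At an unmarked step, the multiplier has conditional mean

$$e^{r|T_t|/(2t)}\Big(1-\frac{r|T_t|}{2t-1}\Big)\le1.$$

At a marked step, the exponential is at most $e^{1/2}$ and the product is at most 1. The indicator has conditional mean at most $2ymN/(2t-1)\le2yN/v$, because $v\ge2$. Thus $Z$ is a nonnegative supermartingale.

On $\mathcal E$, using $\sum_{t=vm+1}^{mN}1/t\ge\ln(N/(2v))$ and $2^{-k}\le\varphi(k)\le1$, we have

$$Z_{mN}\ge\prod_{v\in T'}\Big(\frac N{2v}\Big)^{r/2}2^{-m/\zeta}\Big(\frac v{4yN}\Big)^j\ge\Big(2^{m/2+m/\zeta}(4y)^j\Big)^{-|T'|}.$$

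Choose $x_0\le1/(4e)$, depending only on $\zeta$, such that $s\le x_0N$ implies $2^{2+1/\zeta}(4y)^\zeta\le(s/N)^{\zeta/4}$. There are at most $(2eN/s)^s$ choices of $(T,T')$, and at most $2^{m|T'|}$ choices of the marks. By Markov's inequality, the probability that one of the events $\mathcal E$ occurs with $s\le x_0N$ is at most

$$\sum_{1\le s\le x_0N}\Big(\frac{2eN}s\Big)^s\Big(\frac sN\Big)^{\zeta^2ms/4}\le\sum_{1\le s\le x_0N}\Big(\frac{2es}N\Big)^s\to0.$$

Since $\rho(T)\ge|T|/(2N)$, assumption (A3) holds with $x=x_0/2$. ∎

**Theorem 3:** Fix $\alpha\in(0,1]$ and $u_{fn}$, and consider the Barabási-Albert network.

1. There is $c>0$, depending only on $\beta$, such that for every $m\ge2$ the information dies out quickly if $b/a\le c/m$ and a fixed positive fraction of the users initially do not forward.
2. For every $\varepsilon\in(0,1)$ and all $m\ge m_0(\varepsilon,\beta)$, the threshold is within a factor $1\pm\varepsilon$ of
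$$\frac{4(1-\ln2)}{3m}=\frac{8(1-\ln2)}{3\overline k}.$$

*Proof:* The first part follows from Theorem 1, Lemma 6 and (5).

For the second part, $H$ is the average over users of the mean of $2/(k_i+k_j)$ over their own links. By local convergence, $H$ converges in probability to $H_m=\mathbb E[2/(k+k')]$. As $m\to\infty$, we have $k/m\to U_1^{-1/2}$ and $k'/m\to U_1^{-1/2}U_2^{-1}$ in probability. By bounded convergence,

$$mH_m\to2\,\mathbb E\big[\sqrt{U_1}\big]\;\mathbb E\Big[\frac{U_2}{1+U_2}\Big]=\frac43(1-\ln2).$$

Now apply Lemma 6, Theorem 1, and Theorem 2 with $\varepsilon/2$. ∎

### B. Network with a Given Degree Distribution

The uncorrelated networks considered in [1] are realized by the configuration model. Degrees are drawn independently from a distribution $\lambda$ with mean $\overline k$. One link end is added if their sum is odd, and the ends are paired uniformly at random. Define

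$$H_\lambda=\frac1{\overline k^{\,2}}\sum_{k,l}\lambda(k)\lambda(l)\frac{2kl}{k+l}. \tag{22}$$

**Theorem 4:** Fix $\alpha\in(0,1]$ and $u_{fn}$. Let $\lambda$ be supported on $k\ge d$, with $\sum_k\lambda(k)(k/d)^{1+\theta}<D$.

1. If $d\ge3$, there is $c>0$, depending on $\lambda$ and $\beta$, such that the information dies out quickly if $b/a\le c$ and a fixed positive fraction of the users initially do not forward.
2. For every $\varepsilon\in(0,1)$, if $d\ge d_0(\varepsilon,\theta,D,\beta)$, the threshold is within a factor $1\pm\varepsilon$ of $H_\lambda$.

*Proof:* Assumption (A1) holds w.h.p. by the law of large numbers. A configuration network with minimum degree at least 3 and $O(N)$ links w.h.p. has conductance bounded away from zero [19]. This gives (A2), so Theorem 1 and (5) prove the first part.

The network converges locally in probability to the branching tree in which the root has degree law $\lambda$ and the other users have degree law $k\lambda(k)/\overline k$ [20, Theorem 4.1]. Hence $H\to H_\lambda$ in probability, and only $o(N)$ users meet loops or multiple links. It remains to obtain $x$ and $\gamma$ that do not depend on $d$. We condition on degrees satisfying (A1).

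A fixed set $T$ contains at least $j$ links with probability at most $\binom{V/2}j\rho(T)^{2j}$. Let $s=|T|$, $j=\lceil\delta\,\mathrm{vol}(T)/2\rceil$ and $\theta'=\theta/(1+\theta)$. By (4), there is $x_0\le1/(2e)$, depending only on $\delta,\theta,D$, such that $e\rho(T)/\delta\le(s/N)^{\theta'/2}$ whenever $s\le x_0N$. For such $s$, the probability is at most

$$\big(e\rho(T)/\delta\big)^j\le(s/N)^{\theta'\delta ds/4}.$$

When $\theta'\delta d\ge8$, the sum over all these sets is at most $\sum_{1\le s\le x_0N}(es/N)^s\to0$. By (4), this proves (A3) with $x=x_0/D$. We may assume $\delta\le1/2$.

For larger sets, $\mathbb E\,\partial T\ge\rho(T)(1-\rho(T))V$, and switching two pairs changes $\partial T$ by at most 2. The concentration inequality for random pairings [21, Theorem 2.19] gives

$$\mathbb P\big(|\partial T-\mathbb E\,\partial T|\ge t\big)\le2e^{-t^2/(4V)}.$$

Take $t=2\sqrt{NV}\le2V/\sqrt d$ and sum over the $2^N$ sets. If $d\ge64/x^2$, then w.h.p. $\partial T\ge\mathrm{vol}(T)/4$ whenever $x\le\rho(T)\le1/2$. Smaller sets satisfy the same bound by (A3). Cheeger's inequality gives (A2) with $\gamma=1/32$, and Theorems 1 and 2 complete the proof. ∎

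A power law on $k\ge d$ with exponent larger than 2 satisfies the hypothesis, with $\theta$ and $D$ depending only on the exponent. For uniform degree $k$ we have $H_\lambda=1/k$, which agrees with (1) to leading order. Comparing with Theorem 3, at large average degree the Barabási-Albert threshold is only about 18% lower than that of a random uniform-degree network.

## VI. Conclusion

We studied the threshold for information of limited interest under the BD update rule, without a pair approximation. For every fixed positive selection intensity, the threshold stays positive on Barabási-Albert networks with $m\ge2$, and on power-law configuration networks with exponent above 2 and minimum degree at least 3. For large minimum degree, its value is asymptotically $H$. The arithmetic mean $\overline{k^2}/\overline k$ in the threshold implied by (1) must therefore be replaced by the corresponding harmonic mean.

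Our constants are not uniform as $\alpha\to0$, and the value of the threshold is obtained only for large degrees at fixed $\alpha$. We have not determined the exact threshold at small degrees, or the probability of survival from a single forwarder.
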